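# The Eigengap Limits the Memory of Principal Components in High Dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much memory the leading principal component of a Gaussian vector autoregression can have when the transition matrix $A$ is a contraction. The squared canonical correlations between its past and its future are bounded, term by term, by the eigenvalue ratios $\lambda_j/\lambda_1$ of the marginal covariance matrix. Every invertible stationary ARMA process can be realized with equality in all these bounds. In particular, fractional noise of order $\delta$ is a limit of leading components with $\lambda_2/\lambda_1\le r$ exactly when $\sin^2(\pi\delta)\le r$. As a consequence, the eigengap enters the exponent of the minimax rate of sparse principal component analysis. Suppose that the lag one autocorrelation of the leading component stays away from $\pm1$, and put $\alpha=(2/\pi)\arcsin\sqrt r$. Then the known factor $(1-\|A\|_2)^{-1}$ in the squared error becomes $(1-\|A\|_2)^{-\alpha}$. If $\|A\|_2$ may be arbitrarily close to one, consistent estimation remains possible, at the rate $\{s\log(ed/s)/T\}^{1-\alpha}$. We prove matching lower bounds in both regimes.

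## 1 Introduction

Principal component analysis replaces a high dimensional time series by a few scalar series. Let $x_1,\dots,x_T\in\mathbb R^d$ be observed from the stationary process

$$X_{t+1}=AX_t+Z_{t+1}\quad(t\in\mathbb Z),\tag{1.1}$$

where $Z_{t+1}\sim N_d(0,\Psi)$ is independent of the past. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\mathrm{Cov}(X_t)\ne0$, with orthonormal eigenvectors $u_1,\dots,u_d$. Wang, Han and Liu (2013) study the estimation of an $s$-sparse $u_1$ under the assumption $\|A\|_2<1$. We ask about the output of their analysis: what kind of time series can the leading principal component

$$f_t=u_1^{\mathrm T}X_t/\lambda_1^{1/2}$$

be?

One might expect no restriction in high dimensions. Aggregates and coordinates of large autoregressions can have long memory (Granger, 1980; Chevillon et al., 2018; Schennach, 2018). However, the condition $\|A\|_2<1$ is stronger than stationarity, and it refers to the same Euclidean geometry that defines principal components. We show that the canonical correlations $\sigma_j(f)$ between the past and the future of $f$ obey

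$$\sigma_j(f)^2\le\lambda_j/\lambda_1\quad(j=1,\dots,d),$$

and that these inequalities can hold simultaneously with equality. Thus the scree plot, which ignores the order of the observations, limits the memory of the first component.

This changes the theory of estimation. For $\lambda_1=1$ and a fixed eigengap, Wang, Han and Liu (2013) bound the squared error of sparse principal component analysis by a multiple of $s\log(d)/\{T(1-\|A\|_2)\}$. Wang, Lu and Liu (2014) treat the same model with a polynomial time method. Basu and Michailidis (2015) control sample covariances through the supremum of the spectral density matrix, and Fujimori et al. (2021) analyze sparse principal components through sums of mixing coefficients. All these guarantees depend on how fast the vector process mixes, and they can become vacuous as $\|A\|_2\to1$.

We add one scalar condition, $|\mathrm{Corr}(f_0,f_1)|\le a$. Let $\|A\|_2\le\rho$, $\lambda_2\le r\lambda_1$ and $k=s\log(ed/s)$. When $1-\rho$ and $k/T$ are small and $d\ge T$, we prove that the minimax squared error has order

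$$\frac{k}{T(1-a)}\Big(1-\rho+\frac kT\Big)^{-\frac2\pi\arcsin\sqrt r}.$$

The estimator of Wang, Han and Liu attains this rate when $T(1-\rho)$ is large compared with $k$. Otherwise it can be inconsistent, and we repair it with one additional constraint.

Our tools come from two classical subjects. The realization that attains equality above is the canonical variate realization of Akaike (1975). The inequality is closely related to the ordering of state covariances in stochastic realization theory (Faurre, 1976; Desai and Pal, 1984; Lindquist and Picci, 1996). The passage from canonical correlations to spectral densities adapts the argument of Helson and Szegő (1960); see also Jewell and Bloomfield (1983). To our knowledge, the connection with principal components and the resulting rates are new.

## 2 Background

We call (1.1) *contractive* if $\|A\|_2\le1$ and $A^n\to0$. Since $\mathrm{Cov}(X_{t+n},X_t)=A^n\Sigma$, the autocorrelations of $f$ are $c_n=u_1^{\mathrm T}A^nu_1$ for $n\ge0$. For $0<\rho<1$ we may replace $A$ by $\rho A$ and keep $\Sigma$, by enlarging $\Psi$. This *damping* gives a transition matrix of norm at most $\rho$ and replaces $c_n$ by $\rho^nc_n$.

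Let $f$ be any centered stationary Gaussian process of unit variance, and write $\|\xi\|^2=E\xi^2$. Let $\mathcal H^+$ and $\mathcal H^-$ be the closed spans of $\{f_t:t\ge0\}$ and $\{f_t:t\le0\}$, and let $P^-$ be the projection onto $\mathcal H^-$. The canonical correlations $\sigma_1(f)\ge\sigma_2(f)\ge\cdots$ are the singular values of $P^-$ restricted to $\mathcal H^+$. Both spaces contain $f_0$, so $\sigma_1=1$. The remaining values are the canonical correlations of past and future given the present. In particular, $f$ is Markov exactly when $\sigma_2=0$.

Let $m$ be the uniform probability measure on the unit circle and let $d\mu=w\,dm$ be the spectral measure, so that $\|\sum_tx_tf_t\|^2=\int|\sum_tx_tz^t|^2d\mu$. We call $f$ *regular* if $w=|h|^2$ for a real rational function $h$ without zeros or poles in the closed unit disc. These are the invertible stationary ARMA processes. They satisfy $f_t=\sum_{n\ge0}h_n\varepsilon_{t-n}$, where $h_n$ are the Taylor coefficients of $h$ and $(\varepsilon_t)_{t\le0}$ is an orthonormal basis of $\mathcal H^-$.

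The leading component of (1.1) has

$$w(z)=\mathrm{Re}\,u_1^{\mathrm T}(I+zA)(I-zA)^{-1}u_1=\|x\|_2^2-|z|^2\|Ax\|_2^2,\qquad x=(I-zA)^{-1}u_1.\tag{2.1}$$

This function is positive and harmonic for $|z|<1/\|A\|_2$. By the Fejér–Riesz theorem, $f$ is regular when $\|A\|_2<1$.

For regular $f$, the functions $z^i/h$ ($i\ge0$) and their conjugates represent orthonormal bases of $\mathcal H^+$ and $\mathcal H^-$. Hence the $\sigma_j(f)$ are the singular values of the Hankel matrix $\Gamma(\bar h/h)$, where

$$\Gamma(\phi)=\Big(\int z^{i+j}\phi\,dm\Big)_{i,j\ge0}.$$

We use two published results, both proved in Peller (2003). Nehari's theorem states that a bounded Hankel matrix $\Gamma$ has norm $\min\{\|\phi\|_\infty:\Gamma(\phi)=\Gamma\}$. The Adamjan–Arov–Krein theorem implies that its second singular value equals its distance to the Hankel matrices of rank at most one, and that this distance is attained. The latter matrices are $(b\zeta^{i+j})=\Gamma\{bz/(z-\zeta)\}$ with $b\in\mathbb C$ and $|\zeta|<1$.

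Throughout, $r\in(0,1)$ is fixed and

$$\alpha=\frac2\pi\arcsin\sqrt r,\qquad\beta=1-\alpha.$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ unless stated otherwise.

## 3 Sparse Principal Component Analysis with Spectrally Flat Scores

Let $\mathbf X\in\mathbb R^{T\times d}$ have rows $x_t^{\mathrm T}/\sqrt T$, so that $S=\mathbf X^{\mathrm T}\mathbf X$ is the sample covariance matrix. For $\tau>0$ define

$$\mathcal Z_\tau=\Big\{\mathbf z\in\mathbb R^T:\|\mathbf z\|_2\le1,\ \sup_\omega\Big|\sum_{t=1}^T\mathbf z_te^{it\omega}\Big|\le\tau\sqrt T\Big\}.$$

Our estimator is

$$(\widehat u_\tau,\widehat{\mathbf z})\in\operatorname{argmax}\ \mathbf z^{\mathrm T}\mathbf Xv\quad\text{subject to}\quad\|v\|_2=1,\ \|v\|_0\le s,\ \mathbf z\in\mathcal Z_\tau.\tag{3.1}$$

For $\tau=1$ the frequency constraint is void, and (3.1) maximizes $v^{\mathrm T}Sv$ over sparse unit vectors. This is the estimator of Vu and Lei (2012) and Wang, Han and Liu (2013). A smaller $\tau$ prevents the score vector from concentrating on a few frequencies. Whatever the dynamics, the spectral representation gives

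$$\mathrm{Var}(\mathbf z^{\mathrm T}\mathbf Xv)\le\tau^2v^{\mathrm T}\Sigma v\quad(\mathbf z\in\mathcal Z_\tau).\tag{3.2}$$

Lyu and Yuan (2025) also modify principal component analysis along the time axis, using a weight matrix. The constraint in (3.1) does not specify which frequencies are to be discounted.

## 4 Theoretical Properties

We first describe the possible leading components and then turn to estimation. The proofs are in Appendix A.

**Theorem 4.1.** (i) The leading principal component of a contractive autoregression satisfies $\sigma_j(f)^2\le\lambda_j/\lambda_1$ for $j\le d$, and $\sigma_j(f)=0$ for $j>d$.

(ii) Conversely, let $f$ be regular. It has $q\le\deg h+1$ nonzero canonical correlations. It is the first coordinate of a $q$-dimensional contractive autoregression with $\Sigma=\mathrm{diag}\{\sigma_1(f)^2,\dots,\sigma_q(f)^2\}$.

Thus $\sigma_2(f)^2$ is the smallest ratio $\lambda_2/\lambda_1$ at which $f$ can be a leading component. The other components are also constrained.

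**Proposition 4.2.** In a contractive autoregression with invertible $\Sigma$, the $i$-th standardized principal component satisfies

$$\sigma_2\le\max_{j\ne i}\frac{2(\lambda_i\lambda_j)^{1/2}}{\lambda_i+\lambda_j}.$$

The next theorem limits the concentration of the spectral measure.

**Theorem 4.3.** If $f$ is regular and $\sigma_2(f)^2\le r$, then every Borel subset $F$ of the circle satisfies

$$\mu(F)\le M\,m(F)^\beta,\qquad M=\frac{128}{\beta(1-\sqrt r)^2(1-c_1^2)}.\tag{4.1}$$

This applies to the leading component whenever $\|A\|_2\le\rho<1$ and $\lambda_2\le r\lambda_1$. In that case we also have $\sup_{|z|=1}w(z)\le CM(1-\rho)^{-\alpha}$.

Fractional noise of order $\delta$ is the unit variance Gaussian process with $w\propto|1-z|^{-2\delta}$.

**Corollary 4.4.** Let $0<\delta<1/2$. Fractional noise of order $\delta$ is a limit, in finite dimensional distributions, of leading components of models with $\|A\|_2<1$ and $\lambda_2\le r\lambda_1$ if and only if $\sin^2(\pi\delta)\le r$.

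For $a,\rho\in[0,1)$, define the model class

$$\mathcal M=\big\{(A,\Psi):\|A\|_2\le\rho,\ \lambda_2\le r\lambda_1,\ \|u_1\|_0\le s,\ |u_1^{\mathrm T}Au_1|\le a\big\},$$

and put

$$k=s\log(ed/s),\qquad\gamma=1-\rho+\frac kT,\qquad\epsilon^2=\frac{k}{T(1-a)\gamma^\alpha}.$$

**Theorem 4.5.** There is a constant $C_0$, depending only on $r$, with the following property. Take $\tau=1$ if $T(1-\rho)\ge C_0k$, and $\tau=\epsilon/\sqrt k$ otherwise. Then

$$\sup_{\mathcal M}E\sin^2\angle(\widehat u_\tau,u_1)\le C\epsilon^2+e^{-k}.$$

**Theorem 4.6.** There is a constant $c_0>0$, depending only on $r$, with the following property. If $a\ge1/2$, $2\le s\le d$, $d\ge C\log^2T$ and $\gamma^\beta\le c_0(1-a)^2$, then

$$\inf_{\widehat u}\sup_{\mathcal M}E\sin^2\angle(\widehat u,u_1)\ge c\epsilon^2.$$

**Remark 4.7.** We have $e^{-k}\le1/d$. Under the conditions of Theorem 4.6 and for $d\ge T$, the minimax risk therefore has order

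$$\frac{k}{T(1-a)(1-\rho)^\alpha}\quad\text{if }T(1-\rho)\ge k,\qquad\quad\frac1{1-a}\Big(\frac kT\Big)^{\frac2\pi\arccos\sqrt r}\quad\text{if }T(1-\rho)\le k.$$

The second expression does not involve $\rho$.

## 5 Implications of the Main Results

**Example 5.1.** The leading eigenvector simulations of Wang, Han and Liu (2013) use $\lambda_2/\lambda_1=1/2$, for which $\alpha=1/2$. For fixed $a$, the worst case squared error grows like $(k/T)(1-\rho)^{-1/2}$ as $\rho\to1$, and it levels off at $(k/T)^{1/2}$. The largest possible memory parameter is $1/4$. For $r=1/4$ the corresponding quantities are $(k/T)(1-\rho)^{-1/3}$, $(k/T)^{2/3}$ and $1/6$.

**Example 5.2.** Let $h(z)\propto1+\theta z$ with $|\theta|<1$. The nonzero block of $\Gamma(\bar h/h)$ has rows $(1-\theta^2,\theta)$ and $(\theta,0)$, and its eigenvalues are $1$ and $-\theta^2$. A leading component of this moving average form forces $\lambda_2/\lambda_1\ge\theta^4$, and equality is possible.

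**Example 5.3.** Stationarity alone gives no restriction. Multiplying coordinates $2,\dots,q$ in Theorem 4.1(ii) by a small number yields a stationary autoregression with the same leading component and arbitrarily small $\lambda_2$.

Long memory also does not require an ill conditioned $\Sigma$. In Theorem 4.1(ii), keep $A$ and replace $\Psi$ by $(1-t)\Psi+t(I-AA^{\mathrm T})$. The covariance becomes $(1-t)\Sigma+tI$, and the law of the leading component is unchanged.

**Example 5.4.** Some modification of the ordinary estimator is necessary. Let $d=2$, $s=1$, $A=\mathrm{diag}(0,\rho)$ and $\Sigma=\mathrm{diag}(1,r)$. If $T\to\infty$ and $T(1-\rho)\to0$, then $(S_{11},S_{22})$ converges in law to $(1,r\chi_1^2)$. The estimator with $\tau=1$ selects the wrong coordinate with limiting probability $\mathbb P(r\chi^2_1>1)>0$. The estimator in Theorem 4.5 is consistent.

## 6 Discussion

In a contractive autoregression, the eigengap separates the leading eigenvector from the others and also limits the memory of the leading component. The second effect determines the exponent of the minimax rate. It permits estimation even when other directions do not mix during the observation period.

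Our estimation results concern the leading eigenvector of a Gaussian lag one model. Like its predecessor, (3.1) is a combinatorial estimator, and its tuning uses $r$, $a$ and $\rho$. We have not optimized the dependence of the constants on $r$. Principal subspaces, adaptive tuning and efficient computation remain open.

## Appendix A

### Proofs of Theorem 4.1 and Proposition 4.2

The following lemma is the point at which contractivity enters.

**Lemma A.1.** Let $\|A\|_2\le1$ and $\|u\|_2=1$, and let $f$ have autocovariances $u^{\mathrm T}A^nu$. Then

$$O\Big(\sum_{n\ge0}x_nf_n\Big)=\sum_{n\ge0}x_n(A^{\mathrm T})^nu$$

defines a contraction $O:\mathcal H^+\to\mathbb R^d$.

*Proof.* Since $I-AA^{\mathrm T}\succeq0$, there is a stationary Gaussian autoregression $W_t$ with transition matrix $A$ and marginal covariance $I$. The process $u^{\mathrm T}W_t$ has the law of $f$. For a finite sum $\xi=\sum x_nf_n$, the conditional mean of $\sum x_nu^{\mathrm T}W_n$ given $W_0$ is $(O\xi)^{\mathrm T}W_0$. Hence $\|O\xi\|_2\le\|\xi\|$. □

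*Proof of Theorem 4.1.* (i) For $\xi\in\mathcal H^+$ we have $E(\xi\mid X_t,t\le0)=(O\xi)^{\mathrm T}X_0/\lambda_1^{1/2}$. The variable $P^-\xi$ is a further projection of this one, so

$$\|P^-\xi\|\le\|(\Sigma/\lambda_1)^{1/2}O\xi\|_2.$$

Lemma A.1 and the min-max principle give the claim.

(ii) We have $P^-f_n=\sum_{l\ge0}h_{n+l}\varepsilon_{-l}$. The shifts of the coefficient sequence of $h$ span a space of dimension at most $\deg h+1$, which bounds $q$.

Choose orthonormal singular vectors $\xi_1=f_0,\xi_2,\dots,\xi_q\in\mathcal H^+$. The variables $P^-\xi_j$ are orthogonal with norms $\sigma_j$, and $P^-$ vanishes on the complement of the $\xi_j$ in $\mathcal H^+$. Let $U$ be the unitary shift $f_t\mapsto f_{t+1}$, and define

$$X_{t,j}=U^tP^-\xi_j,\qquad A_{ij}=\langle U\xi_i,\xi_j\rangle.$$

Then $X_{t,1}=f_t$ and $\Sigma$ is as stated. The matrix $A^{\mathrm T}$ is a compression of $U$, so $\|A\|_2\le1$.

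Since $U\mathcal H^-\supset\mathcal H^-$, we have $P^-UP^-=P^-U$. Since also $U\xi_i\in\mathcal H^+$,

$$P^-X_{1,i}=P^-U\xi_i=\sum_jA_{ij}X_{0,j}.$$

Thus $X_1-AX_0$ is orthogonal to $\mathcal H^-$ and hence independent of $(X_t)_{t\le0}$. This proves (1.1). Finally, $A^nX_0=P^-X_n\to0$ by the moving average representation. As $\Sigma$ is invertible, $A^n\to0$. □

In this realization $(X_t)_{t\le0}$ spans $\mathcal H^-$, so

$$P^-\xi=(O\xi)^{\mathrm T}X_0\quad(\xi\in\mathcal H^+).\tag{A.1}$$

*Proof of Proposition 4.2.* Let $f$ be the $i$-th component. Take finite sums $\xi\in\mathcal H^+$ and $\eta=\sum_{n\ge0}b_nf_{-n}$ of unit variance, with $\xi\perp f_0$. Put $x=O\xi$ and $y=\sum b_nA^nu_i$. Then $E\xi\eta=x^{\mathrm T}y$ and $x\perp u_i$.

Lemma A.1, applied to $A$ and $A^{\mathrm T}$, gives $\|x\|_2,\|y\|_2\le1$. Projecting $\xi$ and $\eta$ on $X_0$ gives $x^{\mathrm T}\Sigma x\le\lambda_i$ and $\lambda_iy^{\mathrm T}\Sigma^{-1}y\le1$. In the eigenbasis of $\Sigma$, therefore,

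$$\sum_j(1+\lambda_j/\lambda_i)x_j^2\le2,\qquad\sum_j(1+\lambda_i/\lambda_j)y_j^2\le2.$$

The Cauchy–Schwarz inequality completes the proof. □

### Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* By the two theorems quoted in §2, there are $|\zeta|<1$ and a bounded analytic function $g$ on the disc such that

$$\Big|\frac{\bar h}h-\frac{zg}{z-\zeta}\Big|\le\sqrt r\quad\text{almost everywhere on the circle}.$$

Put $w_0=|1-\bar\zeta z|^2w$ and $\Phi=gh^2(1-\bar\zeta z)$. On the circle, $|1-\bar\zeta z|^2=(1-\bar\zeta z)(z-\zeta)/z$. Multiplying the difference above by $h^2|1-\bar\zeta z|^2$ gives $|\Phi-w_0|\le\sqrt r\,w_0$. Hence

$$(1-\sqrt r)w_0\le\mathrm{Re}\,\Phi\le|\Phi|\le2w_0,\qquad|\arg\Phi|\le\pi\alpha/2.$$

The function $\Phi$ is bounded and analytic. By the Poisson formula it has positive real part in the disc and takes values in the same sector. Thus $G=\Phi^{1/\alpha}$ is analytic with $\mathrm{Re}\,G\ge0$.

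Let $\nu=1-|\zeta|^2$, and let $dm_\zeta=\nu|1-\bar\zeta z|^{-2}dm$ be harmonic measure at $\zeta$. Then $d\mu=w_0\,dm_\zeta/\nu$ and $m_\zeta\le4m/\nu$. Also $|\Phi(\zeta)|\le2\int w_0\,dm_\zeta=2\nu$.

For $t>0$, the harmonic function $\mathrm{Re}\{G/(G+t)\}$ is nonnegative, and it is at least $1/2$ where $|G|\ge t$. Evaluating it at $\zeta$ gives Kolmogorov's inequality $m_\zeta(|G|\ge t)\le2|G(\zeta)|/t$. The decreasing rearrangement of $|\Phi|$ under $m_\zeta$ is therefore at most $|\Phi(\zeta)|(2/x)^\alpha$. Integrating over $0<x<m_\zeta(F)$, we obtain

$$\mu(F)\le\frac{4\,m_\zeta(F)^\beta}{\beta(1-\sqrt r)}\le\frac{16\,m(F)^\beta}{\beta(1-\sqrt r)\nu^\beta}.\tag{A.2}$$

It remains to bound $\nu$ from below. The Schwarz–Pick lemma gives $|G(0)|\le|G(\zeta)|(1+|\zeta|)/(1-|\zeta|)$. Hence $|\Phi(0)|\le2\nu(4/\nu)^\alpha\le8\nu^\beta$, and

$$1-c_1^2\le\int|1-\bar\zeta z|^2d\mu=\int w_0\,dm\le\frac{\mathrm{Re}\,\Phi(0)}{1-\sqrt r}\le\frac{8\nu^\beta}{1-\sqrt r}.$$

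Together with (A.2), this proves (4.1).

If $\|A\|_2\le\rho$, then (2.1) and Harnack's inequality give $w(z')\ge w(z)/3$ whenever $|z|=1$ and $|z'-z|\le(1-\rho)/2$. Applying (4.1) to this arc proves the last claim. □

Integrating (4.1) over level sets and using Jensen's inequality, we get

$$\int g\,d\mu\le M\|g\|_\infty^\alpha\Big(\int g\,dm\Big)^\beta\quad(g\ge0).\tag{A.3}$$

For the converse direction, let $\mathbb K_\delta=\{\zeta\in\mathbb C:|\arg\zeta|\le\pi\delta/2\}$, where $0<\delta<1/2$.

**Lemma A.2.** Let $f$ be regular with $h=h_0/(1-\zeta z)$, where $0\le\zeta<1$ and $h_0$ maps the circle into $\mathbb K_\delta$. Then $\sigma_2(f)\le\sin(\pi\delta)$.

*Proof.* On the circle, $\bar h/h=\phi\,\bar h_0/h_0$, where $\phi=z(1-\zeta z)/(z-\zeta)$ has modulus one. Moreover $|\bar h_0/h_0-\cos\pi\delta|\le\sin\pi\delta$. Thus $\Gamma(\bar h/h)$ is within $\sin\pi\delta$ of a multiple of $\Gamma(\phi)=((1-\zeta^2)\zeta^{i+j})$, which has rank one. □

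*Proof of Corollary 4.4.* By (A.3), $\mathrm{Var}(T^{-1}\sum_{t=1}^Tf_t)\le MT^{-\beta}$. Along a sequence converging to fractional noise, $c_1\to\delta/(1-\delta)<1$, so this bound passes to the limit. For fractional noise the variance has order $T^{2\delta-1}$. Hence $2\delta\le\alpha$, which is the stated condition.

Conversely, $(1-z)^{-\delta}$ maps the disc into the closed convex set $\mathbb K_\delta\cap\{\mathrm{Re}\,\zeta\ge1/2\}$. Its Fejér means are real polynomials with values in the same set, and they converge to it in $L^2(m)$. Normalize them, apply Lemma A.2 with $\zeta=0$ and Theorem 4.1(ii), and damp by factors tending to one. □

### Proof of Theorem 4.5

By scale invariance, take $\lambda_1=1$. We may assume $k\le T$, since otherwise $\epsilon^2\ge1/2$. Write $\mathbf f=\mathbf Xu_1$. Inequality (4.1) holds with $M=C/(1-a)$.

Call $T(1-\rho)\ge C_0k$ Case 1, and its complement Case 2. In Case 1, $\gamma\asymp1-\rho$. In Case 2, $\gamma\asymp k/T$ and $\epsilon^2\asymp M(k/T)^\beta$.

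We first show that the true score vector is nearly feasible.

**Lemma A.3.** In Case 2 there is a random $\mathbf z^0\in\mathbb R^T$ such that

$$\sup_\omega\Big|\sum_t\mathbf z^0_te^{it\omega}\Big|\le\tau\sqrt T/2,\qquad E\|\mathbf f-\mathbf z^0\|_2^2\le C\epsilon^2.$$

*Proof.* Partition $\{1,\dots,\lceil T/2\rceil\}$ by the intervals $[n,2n)$, $n=1,2,4,\dots$, and partition the remaining times in the same way from the right end. A block $I$ of scale $n=n_I$ has at most $n$ points. Every integer within distance $n-1$ of $I$ lies in $[1,T]$. Also $\sum_I\sqrt{n_I}\le C\sqrt T$.

Let $J=\{0,\dots,n-1\}$ and $\psi_I=n^{-1}1_{I-J}*1_J$. This sequence takes values in $[0,1]$, equals one on $I$, and is supported in $[1,T]$. By the Cauchy–Schwarz inequality, its Fourier transform has $L^1(m)$ norm at most $\sqrt2$.

Put $F_I(z)=\sum_{t\in I}f_tz^t$ and $W=c\tau^2T$. Let $\tilde f_I$ be the real sequence of Fourier coefficients of $\tilde F_I=F_I1\{|F_I|^2\le nW\}$. Define

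$$\mathbf z^0=T^{-1/2}\sum_I\psi_I\tilde f_I.$$

Its Fourier transform is bounded by $T^{-1/2}\sum_I(2n_IW)^{1/2}$, which is at most $\tau\sqrt T/2$ for small $c$. Moreover,

$$\|\mathbf f-\mathbf z^0\|_2\le T^{-1/2}\sum_I\|F_I-\tilde F_I\|_{L^2(m)}.\tag{A.4}$$

The function $v(z)=E|F_I(z)|^2/n$ is the convolution of $w$ with a nonnegative kernel of mass at most one. So $v\,dm$ satisfies (4.1). This gives $m(v>x)\le(M/x)^{1/\alpha}$, and then $\int_{v>x}v\,dm\le M(M/x)^{\beta/\alpha}$.

For each $z$, the variable $|F_I(z)|^2$ is stochastically dominated by $nv(z)\chi$, where $\chi\sim\chi_2^2$. Since $W\asymp M(T/k)^\alpha$,

$$E\|F_I-\tilde F_I\|_{L^2(m)}^2\le nE\Big(\chi\int_{v>W/\chi}v\,dm\Big)\le CnM(M/W)^{\beta/\alpha}\le Cn\epsilon^2.$$

Now apply Minkowski's inequality to (A.4). □

Write $\mathbf f=\mathbf f'+\mathbf f''$, where $\mathbf f'$ is the projection on the top $\lceil k\rceil$ eigenvectors $\mathbf e^j$ of $\mathrm{Cov}(\mathbf f)$. Then $E\|\mathbf f'\|_2^2=\int g\,d\mu$ with $g=T^{-1}\sum_j|\sum_t\mathbf e^j_tz^t|^2$. Here $g\le1$ and $\int g\,dm=\lceil k\rceil/T$. The bound on $\sup w$ in Case 1, and (A.3) in Case 2, give

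$$E\|\mathbf f'\|_2^2\le C\epsilon^2,\qquad\text{and hence}\qquad\|\mathrm{Cov}(\mathbf f'')\|_2\le C\epsilon^2/k.\tag{A.5}$$

Let $\Delta=(1-\sqrt r)/4$. For each index set $J$ of size $s$, let $\mathcal V_J$ be the space of vectors orthogonal to $u_1$ and supported in $J\cup\mathrm{supp}(u_1)$. Write $\mathbf z_\perp$ for the component of $\mathbf z$ orthogonal to $\mathbf f$.

**Lemma A.4.** With probability at least $1-e^{-k}$, either $\|\mathbf f\|_2<1/2$ or

$$\mathbf z^{\mathrm T}\mathbf Xv\le(\sqrt r+\Delta)\|\mathbf z_\perp\|_2+C(\epsilon+\|\mathbf f'\|_2)$$

for all $\mathbf z\in\mathcal Z_\tau$ and all unit vectors $v\in\bigcup_J\mathcal V_J$.

*Proof.* Choose $(\Delta/2)$-nets of the unit spheres of the $\mathcal V_J$, with at most $\binom ds(6/\Delta)^{2s}\le e^{C_1k}$ points in total. Put $\ell=(C_1+3)k$ and $K=\lceil8\ell/\Delta^2\rceil$. Fix $C_0$ so that $2K\le C_0k$.

For a net point $v$, let $\mathbf y=\mathbf Xv$ and $R=\mathrm{Cov}(\mathbf y)$. Then $\mathrm{tr}\,R\le r$ and $E\mathbf f^{\mathrm T}\mathbf y=u_1^{\mathrm T}\Sigma v=0$.

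In Case 1, $|v^{\mathrm T}A^n\Sigma v|\le\rho^n$ gives $\|R\|_2\le2/\{T(1-\rho)\}\le1/K$, and we set $P=0$. In Case 2, let $P$ project on the top $\min(K,T)$ eigenvectors of $R$. In both cases, $\mathbf y''=(I-P)\mathbf y$ has covariance of norm at most $1/K$.

We claim that, with probability at least $1-4e^{-\ell}$,

$$\sup_{\mathbf z\in\mathcal Z_\tau}|\mathbf z^{\mathrm T}P\mathbf y|\le C\epsilon,\qquad\|\mathbf y''\|_2\le\sqrt r+\Delta/2,\qquad|\mathbf f''^{\mathrm T}\mathbf y''|\le C\epsilon.\tag{A.6}$$

The first bound is trivial in Case 1. In Case 2, write $\mathbf y=R^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian. By (3.2), the supremum is at most $\tau\|P\mathbf g\|_2$. This is at most $\tau(\sqrt K+\sqrt{2\ell})\le C\epsilon$ outside an event of probability $e^{-\ell}$. The second bound follows from Gaussian concentration, because $(2\ell/K)^{1/2}\le\Delta/2$.

For the third bound, (A.5) gives

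$$|E\mathbf f''^{\mathrm T}\mathbf y''|=|E\mathbf f'^{\mathrm T}\mathbf y+E(P\mathbf f'')^{\mathrm T}\mathbf y|\le C\epsilon+C\epsilon(K/k)^{1/2}\le C\epsilon.$$

As a quadratic form in a standard Gaussian vector, $\mathbf f''^{\mathrm T}\mathbf y''$ has Frobenius norm at most $C\epsilon/\sqrt k$ and operator norm at most $C\epsilon/\sqrt{kK}$. By the Hanson–Wright inequality, it deviates from its mean by at most $C\epsilon$ outside an event of probability $2e^{-\ell}$. This proves (A.6).

If $\|\mathbf f\|_2\ge1/2$, then $\mathbf z=b\mathbf f+\mathbf z_\perp$ with $|b|\le2$. Thus

$$\mathbf z^{\mathrm T}\mathbf y=\mathbf z^{\mathrm T}P\mathbf y+\mathbf z_\perp^{\mathrm T}\mathbf y''+b(\mathbf f'+\mathbf f'')^{\mathrm T}\mathbf y''\le(\sqrt r+\Delta/2)\|\mathbf z_\perp\|_2+C(\epsilon+\|\mathbf f'\|_2).$$

A union bound over the nets has failure probability at most $4e^{-3k}\le e^{-k}$. For fixed $\mathbf z$ the left side is linear in $v$, so passing from the nets to the spheres costs a factor $(1-\Delta/2)^{-1}$. Finally, $(\sqrt r+\Delta/2)/(1-\Delta/2)\le\sqrt r+\Delta$. □

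*Proof of Theorem 4.5.* In Case 1, set $\mathbf z^0=\mathbf f$. We have $E\|\mathbf f\|_2^2=1$ and $\mathrm{Var}\|\mathbf f\|_2^2\le2\|\mathrm{Cov}(\mathbf f)\|_2\le C\epsilon^2$. Hence, outside an event of probability $C\epsilon^2$,

$$\|\mathbf f\|_2\ge1-\Delta,\qquad\|\mathbf f-\mathbf z^0\|_2\le1/4.$$

Assume these inequalities and the conclusion of Lemma A.4. Then $\|\mathbf z^0\|_2\ge1/2$, so $(u_1,\mathbf z^0/\|\mathbf z^0\|_2)$ is feasible in (3.1). Its objective value is at least

$$(\|\mathbf f\|_2^2-\|\mathbf f-\mathbf z^0\|_2^2)^{1/2}\ge\|\mathbf f\|_2-2\|\mathbf f-\mathbf z^0\|_2^2.$$

Put $x=\sin\angle(\widehat u_\tau,u_1)$ and $y=\|\widehat{\mathbf z}_\perp\|_2$. Then $\widehat u_\tau=\pm(1-x^2)^{1/2}u_1+xv$ with $v$ as in Lemma A.4. So the optimal value is at most

$$\|\mathbf f\|_2\Big(1-\frac{x^2+y^2}2\Big)+(\sqrt r+\Delta)xy+Cx(\epsilon+\|\mathbf f'\|_2).$$

Since $\|\mathbf f\|_2-\sqrt r-\Delta\ge2\Delta$, comparing the two bounds yields

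$$x^2\le C\big(\epsilon^2+\|\mathbf f'\|_2^2+\|\mathbf f-\mathbf z^0\|_2^2\big).$$

Take expectations, and use $x\le1$ on the excluded events. □

### Proof of Theorem 4.6

We construct a leading component with nearly maximal memory. We then let its slow part drive one further, unknown direction. This tilts the leading eigenvector while changing the law of the data very little.

A standard dyadic approximation keeps the dimension small.

**Lemma A.5.** For $t\in(0,1]$ there is a real rational function $g_t$ of degree at most $C\log^2(e/t)$ that maps the closed disc into $\mathbb K_\delta$ and satisfies $|g_t(z)|\asymp|1-(1-t)z|^{-\delta}$ there. The constants depend only on a lower bound for $\delta$, and we may take $g_1=1$.

*Proof.* The moments of the $\mathrm{Beta}(\delta,1-\delta)$ law show that $G(z)=\{1-(1-t)z\}^{-\delta}$ is an average of $(1-xz)^{-1}$ over $x\in[0,1-t]$. Split this range by the intervals $[1-2^{-j},1-2^{-j-1})$, with midpoints $x_j$.

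On the $j$-th interval, expand $(1-xz)^{-1}$ as a geometric series in $(x-x_j)z/(1-x_jz)$, which has modulus at most $1/3$. After $n$ terms the error is at most $3^{-n}/t$. With $n=\lceil\log_3(1/t)\rceil$, we obtain a rational function $R$ of the required degree with $|R-G|\le1$.

Set $g_t=R+1/\sin(\pi\delta/2)$. Both $G$ and $g_t-G$ take values in $\mathbb K_\delta$, and $|g_t-G|\le C|G|$. In this sector the modulus of a sum is at least that of each term, which completes the proof. □

*Proof of Theorem 4.6.*

**Step 1: the leading component.** Put $r_0=r(1-\gamma^{\beta/2})\in[r/2,r]$. Define $\delta\in(0,1/2)$ by $\sin^2(\pi\delta)=r_0$, and let $\beta_0=1-2\delta$. Since $0\le\beta_0-\beta\le C\gamma^{\beta/2}$, we have $\gamma^{\beta_0}\asymp\gamma^\beta$. For $\nu,\eta\in(0,1]$, let

$$\tilde h(z)=\frac{1/g_\nu(z)+\eta\nu^{2\delta}g_\gamma(z)}{1-(1-\nu)z},\qquad h=\tilde h/\|\tilde h\|_{L^2(m)}.$$

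The numerator does not vanish and takes values in $\mathbb K_\delta$. By Lemma A.2, $h$ defines a regular process $f$ with $\sigma_2(f)^2\le r_0$.

Using $|1-(1-t)e^{i\omega}|\asymp t+|\omega|$ for $|\omega|\le\pi$, we get

$$\|\tilde h\|_{L^2(m)}^2\le C\int_0^\pi\frac{(\nu+\omega)^{2\delta}+\nu^{4\delta}\omega^{-2\delta}}{(\nu+\omega)^2}\,d\omega\le C\nu^{-\beta_0}.$$

Also $\tilde h(0)\ge c$. The one step prediction variance $h(0)^2$ is at most $1-c_1^2$. Therefore $1-|c_1|\ge c_*\nu^{\beta_0}$ for a constant $c_*>0$.

If $\nu=1$, then $\tilde h=1+\eta g_\gamma$ and $|c_1|\le C\eta$. Fix $\eta$ so that this is at most $1/4$, and choose $\nu$ by $\nu^{\beta_0}=\min\{1,2(1-a)/c_*\}$. Since $a\ge1/2$, in either case

$$1-|c_1|\ge\tfrac32(1-a),\qquad\epsilon_0^2:=(\gamma/\nu)^{\beta_0}\asymp\frac{\gamma^\beta}{1-a}.\tag{A.7}$$

For $\gamma\le t\le\nu$ we have $\tilde h(1-t)\asymp\nu^{-\beta_0}t^{-\delta}$. Put $\vartheta=1-2\gamma$. For a sufficiently large constant $L$, and provided $L\gamma\le\nu$, it follows that

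$$h(\vartheta^2)-h(1-L\gamma)\ge c\nu^{-\beta_0/2}\gamma^{-\delta}.\tag{A.8}$$

By (A.7), a small enough $c_0$ ensures both $L\gamma\le\nu$ and

$$\epsilon_0^2\le\min(1-a,\gamma^{\beta/2}).\tag{A.9}$$

Let $X^0_t$, with matrices $A_0$ and $\Sigma_0$, be the realization of $f$ from Theorem 4.1(ii). Since $\gamma\ge1/T$, its dimension satisfies $q\le C\log^2T\le d/2$.

**Step 2: a slow direction.** Define $\xi=\gamma\sum_{j\ge0}\vartheta^{2j+1}f_{j+1}$ and $p=O\xi$. We apply (A.3) with $r_0$ in place of $r$, for which $M\le C\nu^{-\beta_0}$. The squared modulus of the transfer function of $\xi$ is at most one and has integral at most $\gamma$. Hence $\|p\|_2\le\|\xi\|\le C\epsilon_0$.

The coefficients of $P^-\xi$ in the basis $(\varepsilon_{-l})_{l\ge0}$ have generating function $\gamma\vartheta Q$, where $Q(z)=\{h(z)-h(\vartheta^2)\}/(z-\vartheta^2)$. With $y=1-L\gamma$, relations (A.1) and (A.8) give

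$$p^{\mathrm T}\Sigma_0p=\gamma^2\vartheta^2\|Q\|_{L^2(m)}^2\ge\gamma^2\vartheta^2(1-y^2)Q(y)^2\ge c\epsilon_0^2.$$

Set $b=p/\|p\|_2$, $B=\vartheta A_0$, $v=B\Sigma_0b$ and $x_j=e_1^{\mathrm T}B^jv$. Then

$$\gamma\sum_{j\ge0}\vartheta^jx_j=p^{\mathrm T}\Sigma_0b\ge c\epsilon_0,\qquad\gamma\sum_{j\ge0}x_j^2\le C\epsilon_0^2.\tag{A.10}$$

To check the second inequality, let $\sum t_j^2=1$. Then $\sum t_jx_j$ is the covariance of $\sum t_j\vartheta^{j+1}f_{j+1}$ with $b^{\mathrm T}X_0^0$, and the latter has variance at most one. The squared modulus of the transfer function of the former is at most $1/\gamma$ and has integral at most one. By (A.3), its variance is at most $C\epsilon_0^2/\gamma$.

**Step 3: tilting the eigenvector.** Let $\kappa=\kappa_0\{k/(T\gamma)\}^{1/2}\le\kappa_0$, where $\kappa_0$ is a small constant. In dimension $q+1$, define

$$A'=\begin{pmatrix}B&0\\\kappa\gamma b^{\mathrm T}&\vartheta\end{pmatrix},\qquad\Psi'=\begin{pmatrix}\Psi_V&0\\0&\psi\end{pmatrix},\qquad\bar\Sigma=\begin{pmatrix}\Sigma_0&0\\0&r_0\end{pmatrix},$$

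where

$$\Psi_V=\Sigma_0-B\Sigma_0B^{\mathrm T}-\kappa\gamma vv^{\mathrm T},\qquad\psi=r_0(1-\vartheta^2)-\kappa^2\gamma^2b^{\mathrm T}\Sigma_0b-\kappa\gamma.$$

We have $\|A'\|_2\le1-\gamma\le\rho$. Since $vv^{\mathrm T}\preceq B\Sigma_0B^{\mathrm T}\preceq\vartheta^2\Sigma_0$ and $1-\vartheta^2\ge2\gamma$, we have $\Psi_V\succeq\gamma\Sigma_0$ and $\psi\ge r_0\gamma$.

With $\bar v=(v^{\mathrm T},-1)^{\mathrm T}$, direct multiplication gives $\bar\Sigma-A'\bar\Sigma A'^{\mathrm T}-\Psi'=\kappa\gamma\bar v\bar v^{\mathrm T}$. The stationary covariance is therefore

$$\Sigma'=\bar\Sigma-D,\qquad D=\kappa\gamma\sum_{j\ge0}(A'^j\bar v)(A'^j\bar v)^{\mathrm T},\qquad\|D\|_2\le2\kappa.$$

The first coordinate of $A'^j\bar v$ is $x_j$. Its last coordinate differs from $-\vartheta^j$ by at most $\kappa\gamma j\vartheta^{j-1}$, and $\gamma\sum_j(\kappa\gamma j\vartheta^{j-1})^2\le\kappa^2$. Thus (A.10) and the Cauchy–Schwarz inequality give, for small $\kappa_0$,

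$$D_{11}\le C\kappa\epsilon_0^2,\qquad|D_{1,q+1}|\ge c\kappa\epsilon_0.$$

By (A.9), the eigenvalues of $\Sigma'$ satisfy $\lambda_1'\ge1-D_{11}\ge1-\gamma^{\beta/2}$ and $\lambda_2'\le r_0\le r\lambda_1'$.

Let $u'=u_1'e_1+u_\perp$ be the leading unit eigenvector, with $u_1'\ge0$. For $j\ge2$,

$$(\lambda_1'-\bar\Sigma_{jj})u_j'=-(Du')_j,\qquad(1-r)/2\le\lambda_1'-\bar\Sigma_{jj}\le1.$$

Moreover $\|De_1\|_2^2\le\|D\|_2D_{11}\le C\kappa^2\epsilon_0^2$. Hence $\|u_\perp\|_2\le C\kappa(\epsilon_0+\|u_\perp\|_2)$, and so $\|u'-e_1\|_2\le C\kappa\epsilon_0$. It follows that

$$|u_{q+1}'|\ge u_1'|D_{1,q+1}|-\|D\|_2\|u_\perp\|_2\ge c\kappa\epsilon_0\ge c\kappa_0\epsilon.\tag{A.11}$$

The quadratic forms $x^{\mathrm T}(I\pm A')x$ are nonnegative, so their square roots are seminorms. Since $A'_{11}=\vartheta c_1$, relations (A.7) and (A.9) give

$$(1\pm u'^{\mathrm T}A'u')^{1/2}\ge(1-|c_1|)^{1/2}-\sqrt2\,\|u'-e_1\|_2\ge(1-a)^{1/2}.$$

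Thus $|u'^{\mathrm T}A'u'|\le a$.

**Step 4: hiding the direction.** For a unit vector $\theta\in\mathbb R^{d-q}$, or for $\theta=0$, let $\mathbb P_\theta$ be the law of $T$ observations from the stationary system

$$V_{t+1}=BV_t+Z_{t+1},\qquad Y_{t+1}=\vartheta Y_t+\kappa\gamma\theta\,b^{\mathrm T}V_t+Z'_{t+1}.$$

The innovations are independent, with covariances $\Psi_V$ and $\psi I$.

For unit $\theta$, this system is the orthogonal sum of the model in Step 3 and independent scalar autoregressions of variance $\psi/(1-\vartheta^2)\in[r_0/4,r_0]$. Its leading eigenvector is $u_\theta=(u'_1,\dots,u_q',u_{q+1}'\theta^{\mathrm T})^{\mathrm T}$. One rotation of the $V$ block, common to all $\theta$, leaves a single nonzero entry among the first $q$. After this rotation the model belongs to $\mathcal M$ whenever $\|\theta\|_0\le s-1$.

To bound the Kullback–Leibler divergence, condition on the entire process $V$, whose law does not depend on $\theta$. The mean of $Y_1$ is then $\kappa\gamma\theta\sum_{j\ge0}\vartheta^jb^{\mathrm T}V_{-j}$, which has second moment at most $\kappa^2$. Each later transition has a mean shift of second moment at most $\kappa^2\gamma^2$. Therefore

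$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le\frac{2\kappa^2}{r_0}+\frac{T\kappa^2\gamma^2}{2\psi}\le C\kappa_0^2k.$$

We finish as in Vu and Lei (2012). Let $s'=\min\{s-1,\lfloor(d-q)/8\rfloor\}$. The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives a set $\Theta$ of $s'$-sparse unit vectors with pairwise squared distances at least $1/2$ and

$$\log|\Theta|\ge cs'\log\{(d-q)/s'\}\ge ck.$$

Since $d$ is large, $|\Theta|\ge4$. For distinct $\theta,\theta'\in\Theta$, (A.11) gives

$$\sin^2\angle(u_\theta,u_{\theta'})\ge1-u_\theta^{\mathrm T}u_{\theta'}\ge(u'_{q+1})^2/4\ge c\kappa_0^2\epsilon^2.$$

Choose $\kappa_0$ so that the divergences are at most $\frac14\log|\Theta|$. By Fano's inequality, every rule for identifying $\theta$ has maximal error probability at least $1/4$. The sine of the angle is a metric on lines, so the theorem follows. □
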